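# NEARLY ROOT-$N$ LEAST-SQUARES ESTIMATION OF MEAN AND VARIANCE MODELS WITH SCALAR INCIDENTAL PARAMETERS, UNDER AN ANALYTIC CONTINUATION CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each of $N$ subjects has a parameter of its own, extended least squares can be inconsistent for the parameters that the subjects share. The usual route to the rate $N^{-1/2}$ is an exactly unbiased estimating equation, but none need exist. We consider identifiable real analytic models with one scalar parameter per subject, in which certain monomials have unbiased estimates of controlled variance. The basic case is duplicate measurements with an increasing variance function and a known log-concave error law. Suppose that the curve traced by the model continues analytically along almost every planar Brownian path. In the basic case this holds for every variance function composed of meromorphic functions and their inverses. We prove that finitely many linear least-squares problems then give an estimate with error at most $N^{-1/2+o(1)}$, provided the subject parameters are spread out. The same objective gives a confidence set of this diameter that is valid for every $N$. For normal replicates we show that the $o(1)$ cannot in general be removed. We also show that, for a class of models with a prescribed singular set, the exponent $1/2$ holds throughout the class exactly when that set has capacity zero.

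**Key words.** Extended least squares, incidental parameters, variance function, Hermite–Padé approximation, Lindelöf principle

**AMS subject classifications.** 62F12, 62G20, 41A21, 30F15

## 1. Introduction

**1.1. Background.** Bell and Schumitzky [2] fit a mean model and a variance model together by solving linear least-squares problems. Their estimator converges at the rate $N^{-1/2}$ when the number of parameters is fixed. In the assays that motivate variance modeling [15, 18], however, each specimen is measured a few times and has its own unknown mean. Joint minimization then fails: for normal duplicates with constant variance, the estimate converges to half the true variance [12]. We ask how accurately the shared parameters can be estimated in such problems. The following assumption describes the models we treat.

**Assumption 1.1.** Let $I$ be a compact interval and $U\subset\mathbf R^m$ a compact set. The data blocks $y_1,\dots,y_N$ are independent, and the law of $y_i$ is a known function of the unknown values $x_i\in I$ and $\bar u\in U$. There are functions $z(x,u)\in\mathbf R$ and $w(x,u)\in\mathbf R^p$, real analytic near $I\times U$, with $\partial_xz\ne0$. Define $g$, the curve $\Gamma_u$, and the interval $J$ by
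$$w(x,u)=g(z(x,u),u),\qquad \Gamma_u=\{(z(x,u),w(x,u)):x\in I\},\qquad J=z(I,\bar u).$$

(a) There are statistics $T_{jkl}$ of one block, and constants $C_k\ge1$ and $B\ge1$, such that for all $(x,u)\in I\times U$, $1\le j\le p$, and integers $k,l\ge0$,
$$E[T_{jkl}]=w_j(x,u)^kz(x,u)^l,\qquad E[T_{jkl}^2]^{1/2}\le C_kB^l .$$

(b) For $u\neq\bar u$ the set $\Gamma_u\cap\Gamma_{\bar u}$ is finite. The $m$ vector functions $\partial_{u_i}g(\cdot,\bar u)$ are linearly independent on $J$.

We call a holomorphic germ at $z_1$ *continuable* if it can be continued analytically along almost every path of planar Brownian motion started at $z_1$. Such a germ may have infinitely many branches and singular points.

**Assumption 1.2.** For some $z_1\in J$, each component of $g(\cdot,\bar u)$ is continuable at $z_1$.

The incidental parameters must not all be crowded together. Fix $M\ge2/|I|$, and let $\mathcal P$ be the set of laws on $I$ with density at most $M$. Let $\tau(G)$ be the Wasserstein-1 distance from a law $G$ to $\mathcal P$. For $\mathbf x=(x_1,\dots,x_N)$ with empirical law $G_{\mathbf x}$, define
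$$X_N=\{\mathbf x\in I^N:\tau(G_{\mathbf x})\le N^{-1/4}\}.$$
An independent sample from a member of $\mathcal P$ lies in $X_N$ with probability at least $1-|I|N^{-1/4}$.

**Remark 1.1.** Our main result is Theorem 4.1. Under Assumptions 1.1 and 1.2, the estimate of Section 3 has expected error $O(N^{-1/2+\kappa})$ for every $\kappa>0$, uniformly for $\mathbf x\in X_N$. The constant may depend on $\bar u$. The same bound holds for the diameter of a confidence set that is valid for all parameter values, so the rate is not an effect of superefficiency. Theorems 4.3 and 4.4 give lower bounds for normal replicates. They show that one cannot in general take $\kappa=0$ or omit Assumption 1.2.

Kiefer and Wolfowitz [8] obtained consistency by estimating the law of the incidental parameters. Mandel et al. [10] apply this approach to variance functions. Wang, Ma, and Carroll [19] correct the bias for the constant coefficient of variation and quadratic variance models. Exact elimination of nuisance parameters is classical for exponential families restricted by algebraic or holomorphic equations [9, 20], and functional differencing [3] is a general form of it. In other models there is no exact equation, or the information bound is zero [4, 11]. Dhaene and Weidner [5] construct approximate equations for finite outcome spaces, where the parameter may not be identified. We know of no earlier result that gives the exponent $1/2$ for a general class of such models without exact equations.

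Our estimator fits moments of a mixing law, as in [21]. The new step is Theorem 3.1. It constructs equations whose bias is exponentially small but whose sensitivity decays at an arbitrarily small exponential rate. Its proof combines Blaschke–Potapov products [14] with the equality case of the Lindelöf principle, which was studied by Heins [7]. The lower bounds use the familiar duality between nearly unbiased estimates and pairs of priors; see [13].

**1.2. Notation.**

| Symbol | Meaning |
|---|---|
| $x_i$, $\bar u$ | incidental parameter of block $i$; true shared parameter |
| $g(\cdot,u)$ | function whose graph is the model curve $\Gamma_u$ |
| $V(s,u)$ | variance of a measurement with mean $s$ |
| $G,G'$ | probability laws on $I$ |
| $X_N$ | well-spread vectors of incidental parameters |
| $\lVert d\rVert_l$ | $E[\lvert d\rvert^l]^{1/l}$ for a random variable $d$ |
| $\operatorname{cap}$ | logarithmic capacity |
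| $c,C$ | positive constants that may change from line to line |

## 2. Examples

**2.1. Duplicate measurements.** Suppose that
$$y_{ij}=x_i+V(x_i,\bar u)^{1/2}e_{ij},\qquad j=1,2,$$
where $V$ is real analytic, $V>0$, and $\partial_sV>0$. The errors are independent and have a known law with mean zero, variance one, and all moments finite. With $d=|e_{11}-e_{12}|$, suppose that
$$\|d\|_{2l}\le B_0\|d\|_l\qquad(l=1,2,\dots).\tag{2.1}$$
This holds for all bounded laws and all log-concave laws, including the normal law.

Take $z=V(x,u)^{1/2}$ and $w=x$. Assumption 1.1(b) then says that no other $u$ gives the function $V(\cdot,\bar u)$, and that the components of $\partial_uV(\cdot,\bar u)$ are linearly independent. The next lemma gives Assumption 1.1(a).

**LEMMA 2.1.** *Let $y_j=s+\sigma e_j$ for $j=1,2$, with errors as above, $s$ in a bounded set, and $0<\sigma\le\sigma_0$, where $\sigma_0\ge1$. There are unbiased estimates $T_{kl}$ of $s^k\sigma^l$ with $\|T_{kl}\|_2\le C_k(\sigma_0B_0^4)^l$.*

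*Proof.* Put $a_{jl}=E[e_1^jd^l]/E[d^l]$ and $Y_{kl}=y_1^k|y_1-y_2|^l/E[d^l]$. Then
$$E[Y_{kl}]=\sum_{j=0}^k\binom kj a_{jl}s^{k-j}\sigma^{l+j}.$$
Hence the recursion
$$T_{kl}=Y_{kl}-\sum_{j=1}^k\binom kja_{jl}T_{k-j,l+j}$$
defines unbiased estimates. Expanding it writes $T_{kl}$ as a sum of at most $C_k$ terms. Each term is a product of one $Y_{k'l'}$ and at most $k$ factors $a_{jl''}$, where $j,k'\le k$ and $l',l''\le l+k$.

The Cauchy–Schwarz inequality and (2.1) give $\|Y_{kl}\|_2\le C_k(\sigma_0B_0^2)^l$. For $1\le j\le k$ and $l\ge1$, Hölder's inequality and interpolation between $\|d\|_l$ and $\|d\|_{2l}$ give
$$|a_{jl}|\le\|e_1^j\|_{k+1}\left(\frac{\|d\|_{l(1+1/k)}}{\|d\|_l}\right)^l\le C_kB_0^{2l/(k+1)} .$$
The product of these factors in any one term is therefore at most $C_kB_0^{2l}$. $\square$

**2.2. Vector measurements.** The conclusion of [2] asks about measurements with correlated components. Suppose that each block consists of four independent normal vectors with mean $S(x_i,\bar u)$ and positive definite covariance $\Sigma(x_i,\bar u)$. Both functions are real analytic, and $\partial_x\Sigma_{11}\neq0$. The shared parameter may enter the mean as well as the covariance.

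Take $z=\Sigma_{11}^{1/2}$. Let $w$ list the means and standard deviations of the components and of their pairwise sums. This list determines $S$ and $\Sigma$. Use Lemma 2.1 to estimate $z^l$ from the first two vectors and $w_j^k$ from the other two. The product of the two estimates satisfies Assumption 1.1(a).

Replicates are not always needed. If a block is a pair of independent exponential variables with means $z$ and $w$, then $y_1^ly_2^k/(l!\,k!)$ satisfies Assumption 1.1(a).

**2.3. Continuable models.** Assumption 1.2 can often be read from the formula for the model. Here "meromorphic" means meromorphic on all of $\mathbf C$.

**LEMMA 2.2.** *Holomorphic germs of meromorphic functions, and of their local inverses, are continuable. Sums, products, and compositions of continuable germs are continuable.*

*Proof.* Let $W_t$ be planar Brownian motion. It almost surely avoids any countable set that does not contain its starting point. Thus germs of a meromorphic function $f$ are continuable.

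If $f'(W_0)\ne0$, then $W_t$ also avoids the zeros of $f'$. By conformal invariance [17, Ch. V], $f(W_t)$ is a Brownian motion run with the clock $\int_0^t|f'(W_s)|^2ds$. This clock tends to infinity because $W$ is recurrent. The local inverses of $f$ at the points $W_t$ therefore continue $f^{-1}$ along an entire Brownian path.

Sums and products are immediate. If $h$ is continuable, its continued values $h(W_t)$ form a time change of a Brownian motion, possibly stopped. Any continuable germ at $h(W_0)$ continues along this path, which proves the claim for compositions. $\square$

In Example 2.1 we have $g(z,\bar u)=V^{-1}(z^2)$, where the inverse is taken in $s$. So Assumption 1.2 holds whenever $V(\cdot,\bar u)$ is a finite composition of meromorphic functions and their local inverses. For $I\subset(0,\infty)$, the substitution $t=\log s$ shows that this includes all sums and quotients of terms $cs^\theta(\log s)^ke^{\lambda s}$ with integer $k$. It also includes their powers and exponentials. Particular cases are
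$$u_1+u_2s^{u_3},\qquad (u_1+u_2s^{u_3})^{u_4},\qquad u_1+u_2s+u_3s^{u_4},\qquad u_1+\frac{u_2s^{u_3}}{u_4+s^{u_3}} .$$
In Example 2.2 it suffices that $S(\cdot,\bar u)$ and $\Sigma(\cdot,\bar u)$ be meromorphic. The sum of exponentials in [2, §2.0] is meromorphic in each of its parameters.

**Counter Example 2.4.** An exact estimating equation need not exist under our assumptions. Consider Example 2.1 with normal errors and any fixed number $r\ge2$ of replicates. Let $\rho_{v,s}$ be the density of a block with variance $v$ and mean $s$. Put
$$v_*=\tfrac34\max_I V(\cdot,\bar u),\qquad \rho_*=\rho_{v_*,0},\qquad \Omega=\{v\in\mathbf C:|v-v_*|<v_*\}.$$
The disc $\Omega$ is the set where $\operatorname{Re}(1/v)>1/(2v_*)$. Hence the functions
$$F_\psi(v,s)=\int_{\mathbf R^r}\psi\,\rho_{v,s}\,\rho_*^{-1/2},\qquad \psi\text{ real},\quad\int\psi^2\le1,\tag{2.2}$$
are holomorphic on $\Omega\times\mathbf C$ and locally bounded, uniformly in $\psi$. If a statistic has finite variance at $\bar u$ for every $x\in I$, its expectation is a multiple of one of them.

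Now take $I\subset(0,\infty)$ and $V(s,u)=u_1+u_2e^{-u_3/s}$ with positive parameters. Both assumptions hold. Suppose that $F$ is holomorphic on $\Omega\times\mathbf C$ and $F(V(s,\bar u),s)=0$ on $I$. The function
$$t\mapsto F(\bar u_1+\bar u_2e^t,\,-\bar u_3/t)$$
continues along the negative real axis into a left half plane, and it vanishes there. Replacing $t$ by $t+2\pi ik$, $k\in\mathbf Z$, fixes the first argument, while the second accumulates at zero. Thus $F(v,\cdot)=0$ for an open set of $v$, and $F=0$.

Consequently, a statistic of finite variance whose mean is zero at $\bar u$ for all $x$ also has mean zero at every nearby $u$. The same argument applies to $u_1+u_2s^{u_3}$ when $\bar u_3$ is irrational.

## 3. Algorithm

Put $\beta_{kl}=2^{-k-l}/(C_kB^l)$. Let $\phi(x,u)$ and $\widehat\phi$ be the sequences with entries
$$\phi_{jkl}(x,u)=\beta_{kl}\,w_j(x,u)^kz(x,u)^l,\qquad \widehat\phi_{jkl}=\frac{\beta_{kl}}N\sum_{i=1}^NT_{jkl}(y_i).$$
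Assumption 1.1(a) implies $|z|\le B$ and $|w_j|^k\le C_k$. It follows that $|\phi_{jkl}|\le2^{-k-l}$ and that $\phi$ is Lipschitz from $I\times U$ to $\ell^2$. Write $\|\cdot\|$ for the $\ell^2$ norm and $\|\cdot\|_{(N)}$ for the norm of the entries with $k+l\le\log_2N$. Define
$$\phi(G,u)=\int\phi(x,u)\,dG(x),\qquad A_N(G,u)=\|\widehat\phi-\phi(G,u)\|_{(N)} .$$

> *Step 0:* Choose finite $N^{-1/2}$-nets $I_N\subset I$ and $U_N\subset U$.
>
> *Step 1:* Compute the entries of $\widehat\phi$ with $k+l\le\log_2N$.
>
> *Step 2:* For each $u\in U_N$, minimize $A_N(G,u)^2$ over the probability laws $G$ on $I_N$.
>
> *Step 3:* Let $\widehat u_N$ be the first $u\in U_N$ with the smallest minimum.

Step 2 consists of $O(N^{m/2})$ linear least-squares problems on a simplex. Each has $O(N^{1/2})$ unknowns and $O(\log^2N)$ residuals. The associated confidence set is
$$\mathcal C_N=\Big\{u\in U:\min_GA_N(G,u)\le5\sqrt{p/N}\Big\},$$
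where $G$ ranges over all laws on $I$. Analytic continuation is used only in the analysis, which begins with the following theorem.

**THEOREM 3.1.** *Let $g$ be a continuable germ at $z_1$, let $R>|z_1|$, and let $\gamma>0$. There are an integer $K$, a constant $c>0$, and a point $z_0$, which may be taken in any prescribed neighborhood of $z_1$, with the following property. For every $n$ there is a function*
$$F(z,w)=\sum_{k=0}^KF_k(z)w^k,$$
*with each $F_k$ holomorphic and bounded by one on $|z|<R$, such that $F(z,g(z))$ vanishes to order at least $n$ at $z_1$ and*
$$|\partial_wF(z_0,g(z_0))|\ge ce^{-\gamma n}.$$

*Proof.* By conformal invariance we may take the disc to be the unit disc $\mathbf D$ and $z_1=0$. We use continuation only up to the time $\zeta$ at which Brownian motion leaves $\mathbf D$.

Let $\mathcal R$ be the Riemann surface of all germs obtained by continuing $g$ along paths in $\mathbf D$. Let $o$ be the original germ and $\operatorname{pr}:\mathcal R\to\mathbf D$ the projection, which is locally biholomorphic. We regard $g$ as a holomorphic function on $\mathcal R$. Since $\operatorname{pr}$ is bounded, $\mathcal R$ has a Green function $\Phi_{\mathcal R}$ with pole $-\log|\operatorname{pr}|$ at $o$.

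Give $\mathcal R$ the metric pulled back from the plane. Then $\Phi_{\mathcal R}/\pi$ is the occupation density of Brownian motion on $\mathcal R$ started at $o$ [6]. This motion is the lift of planar Brownian motion $W$. By hypothesis the lift exists until time $\zeta$. Therefore, for every Borel function $f\ge0$,
$$\int_{\mathcal R}(f\circ\operatorname{pr})\,\Phi_{\mathcal R}\,dA=\pi E\Big[\int_0^\zeta f(W_t)\,dt\Big]=\int_{\mathbf D}f(z)\log\frac1{|z|}\,dA .$$
It follows that
$$\sum_{\operatorname{pr}(t)=z}\Phi_{\mathcal R}(t)=\log\frac1{|z|}\qquad\text{for almost every }z.\tag{3.1}$$

The surface $\mathcal R$ has a countable base. Hence there are only countably many $z$ over which two distinct germs have the same value. Choose $z_0\neq0$ near zero, outside this countable set, and satisfying (3.1).

The function $\Phi_{\mathcal R}$ is the increasing limit of the Green functions $\Phi_{\mathcal D}$ of smooth relatively compact domains $\mathcal D\ni o$. So we can choose such a domain, and distinct points $t_1,\dots,t_K\in\mathcal D$ over $z_0$, for which
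$$\sum_{j=1}^K\Phi_{\mathcal D}(t_j)\ge\log\frac1{|z_0|}-\gamma .\tag{3.2}$$
We take $t_1$ on the original branch. None of these choices depends on $n$.

Let $r(w)$ be the row vector $(1,w,\dots,w^K)$. We construct square matrix polynomials $\Theta_n$ such that, on $\mathbf D$,
$$r(g(z))\Theta_n(z)=O(z^n)\text{ at }0,\qquad\|\Theta_n(z)\|_{\rm op}\le1,\qquad|\det\Theta_n(z)|=|z|^n .$$
Let $\Theta_0$ be the identity. Given $\Theta_n$, let $a$ be the coefficient of $z^n$ in $r(g(z))\Theta_n(z)$. Choose a unitary matrix $Q$ such that $aQ$ is a multiple of $(1,0,\dots,0)$, and put
$$\Theta_{n+1}(z)=\Theta_n(z)\,Q\,\operatorname{diag}(z,1,\dots,1).$$
All three properties pass to $n+1$. This is a unitary form of the recursion for Hermite–Padé approximants in [1].

The vector function $r(g(t))\Theta_n(\operatorname{pr}t)$ is holomorphic on $\mathcal R$ and vanishes to order $n$ at $o$. On $\overline{\mathcal D}$ it is bounded by a constant $C$ independent of $n$. The logarithm of its norm, plus $n\Phi_{\mathcal D}$, is subharmonic on $\mathcal D\setminus\{o\}$ and bounded above near $o$. The maximum principle gives
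$$|r(g(t_j))\Theta_n(z_0)|\le Ce^{-n\Phi_{\mathcal D}(t_j)}\qquad(1\le j\le K).\tag{3.3}$$

Let $Y$ be the matrix with rows $r'(g(t_1)),r(g(t_1)),\dots,r(g(t_K))$. It is a confluent Vandermonde matrix with distinct nodes, so it is invertible. Apply Hadamard's inequality to the rows of $Y\Theta_n(z_0)$ and use (3.2) and (3.3):
$$|\det Y|\,|z_0|^n\le|r'(g(t_1))\Theta_n(z_0)|\;C^K|z_0|^ne^{\gamma n}.$$
Thus some entry of $r'(g(t_1))\Theta_n(z_0)$ has modulus at least $ce^{-\gamma n}$. Take $F$ to be the corresponding entry of $r(w)\Theta_n(z)$. $\square$

**Remark 3.1.** Imposing $n$ conditions shrinks the determinant by exactly $|z_0|^n$. Identity (3.1) says that the branches of $g$ already account for all of this exponential decay. None is left for the derivative transverse to the curve.

We use the following standard consequence of the two-constants theorem; see [16, Chs. 4 and 5].

**(TC)** *Let $\mathcal O$ be a bounded plane domain, $\Lambda\subset\mathcal O$ compact, and $c>0$. There is a $\beta>0$ with the following property. If $f$ is holomorphic with $|f|\le1$ on $\mathcal O$, and $|f|\le\varepsilon\le1$ on a compact subset of $\Lambda$ of capacity at least $c$, then $|f|\le\varepsilon^\beta$ on $\Lambda$.*

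Here $\beta$ is a lower bound on $\Lambda$ for the harmonic measure of the subset. A compact real set of length $\ell$ has capacity at least $\ell/4$.

**THEOREM 3.2.** *Suppose that Assumptions 1.1 and 1.2 hold. For every $\kappa>0$ there is a $C$ such that, for all $u\in U$ and all laws $G,G'$ on $I$,*
$$|u-\bar u|^{1+\kappa}\le C\Big(\|\phi(G',u)-\phi(G,\bar u)\|+\tau(G)^2\Big).$$

*Proof.* Write $\delta=|u-\bar u|$, $D=\|\phi(G',u)-\phi(G,\bar u)\|$, and $\tau=\tau(G)$. Since $U$ is bounded, we may suppose that $\kappa$ is small and that $D+\tau^2<\delta$. Let $Q$ be the image of $G$ on $\Gamma_{\bar u}$ and $Q'$ the image of $G'$ on $\Gamma_u$. Let $\nu$ and $\nu'$ be their $z$-marginals.

*Reduction to small $\delta$.* Suppose that $D+\tau^2\to0$ along a sequence on which $\delta$ stays away from zero. Pass to a subsequence on which $u$, $G$, and $G'$ converge. In the limit, $G\in\mathcal P$ and $u\ne\bar u$. For each $j$ the pair $(z,w_j)$ has the same moments, and hence the same law, under $Q$ and $Q'$. Thus $\nu=\nu'$ and $g(\cdot,u)=g(\cdot,\bar u)$ almost everywhere for $\nu$. Since $\nu$ has a density, this contradicts Assumption 1.1(b). It therefore suffices to treat small $\delta$.

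*Test functions.* Suppose that $H(z,w)$ is a polynomial of degree at most $K'$ in the scalar $w$, with coefficients holomorphic and bounded by $A$ on $|z|<4B$. Its coefficient of $w^kz^l$ is at most $A(4B)^{-l}$. The corresponding moments of $Q'$ and $Q$ differ by at most $D/\beta_{kl}$. Summing gives
$$\Big|\int H(z,w_j)\,d(Q'-Q)\Big|\le C(K')AD.\tag{3.4}$$

Choose a compact interval $J'$ that contains $J$ in its interior, and an open ellipse $\mathcal O\subset\{|z|<2B\}$ with foci at the ends of $J'$. Take them so small that $g$ is holomorphic near $\overline{\mathcal O}\times\{\bar u\}$. For small $\delta$, the law $\nu'$ is supported on $J'$. Let $\nu_*$ be the image under $z(\cdot,\bar u)$ of a member of $\mathcal P$ nearest to $G$. Its density is bounded by a fixed constant $M'$.

By Assumption 1.1(b) there is a $j$ for which the function
$$a(z)=\partial_ug_j(z,\bar u)(u-\bar u)/\delta$$
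satisfies $\max_J|a|\ge c$. Uniformly on $J'$,
$$g_j(z,u)=g_j(z,\bar u)+\delta a(z)+O(\delta^2).\tag{3.5}$$
The possible functions $a$ lie in a compact family of nonzero holomorphic functions. So their number of zeros on $J'$ is bounded. Let $q$ be plus or minus the monic polynomial whose roots are the sign changes of $a$ on $J'$, with the sign chosen so that $qa\ge0$ there. The products $qa$ also lie in a compact family of nonzero holomorphic functions. Hence
$$qa\ge c\quad\text{on }J\text{, outside a set of length at most }1/(4M').\tag{3.6}$$

*An approximate equation.* Apply Theorem 3.1 to $g_j(\cdot,\bar u)$ with $R=4B$, with $z_0$ in a fixed closed disc in $\mathcal O$ about $z_1$, and with $\gamma$ chosen below. From here on $c$ and $C$ may depend on $\gamma$, but the exponents $c_0,c_1,c_2$ do not. The functions
$$f(z)=F(z,g_j(z,\bar u)),\qquad b(z)=\partial_wF(z,g_j(z,\bar u))$$
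are bounded by $C$ on $\mathcal O$. Since $f$ has a zero of order $n$ at $z_1$, the Schwarz lemma gives $|f|\le Ce^{-c_0n}$ on $J'$. Since $|b(z_0)|\ge ce^{-\gamma n}$, (TC) gives
$$|b|\ge ce^{-\gamma n/c_1}\quad\text{on }J\text{, outside a set of length at most }1/(4M').\tag{3.7}$$
Choose $\gamma=c_0c_1\kappa/4$ and $n=\lceil(2/c_0)\log(1/\delta)\rceil$. Then $|f|\le C\delta^2$ on $J'$, and the bound in (3.7) gives $|b|^2\ge c\delta^\kappa$.

For a holomorphic function $h$, let $h^*$ be the function obtained by conjugating both its arguments and its value. Put
$$H(z,w)=q(z)F(z,w)(\partial_wF)^*(z,w),\qquad \chi=q\,a\,b\,b^* .$$
The function $\chi$ is holomorphic and bounded by $C$ on $\mathcal O$, and it is nonnegative on $J'$. On $\Gamma_{\bar u}$ we have $H(z,w_j)=O(\delta^2)$. On $\Gamma_u$, (3.5) gives $H(z,w_j)=\delta\chi(z)+O(\delta^2)$. By (3.4),
$$\delta\int\chi\,d\nu'\le C(D+\delta^2).\tag{3.8}$$

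*A lower bound for the integral.* The exceptional sets in (3.6) and (3.7) have total $\nu_*$-measure at most $1/2$. Hence $\int\chi\,d\nu_*\ge c\delta^\kappa$. Since $\chi$ is Lipschitz on $J'$,
$$\Big|\int\chi\,d(\nu-\nu_*)\Big|\le C\tau\le C\delta^{1/2}.$$
Let $\chi_i$ be the Chebyshev expansion of $\chi$ on $J'$, truncated at degree $i$. Then $|\chi-\chi_i|\le C\lambda^{-i}$ on $J'$ and $|\chi_i|\le CL^i$ on $|z|<4B$, where $\lambda,L>1$ depend only on $\mathcal O$ and $B$. Take $i=\lfloor\log(1/\delta)/(2\log L)\rfloor$. Using (3.4) and $D\le\delta$, we obtain
$$\Big|\int\chi\,d(\nu'-\nu)\Big|\le C(\lambda^{-i}+L^i\delta)\le C\delta^{c_2}$$
with $0<c_2\le1/2$.

For $\kappa<c_2$ and small $\delta$, these bounds give $\int\chi\,d\nu'\ge c\delta^\kappa$. Now (3.8) gives $\delta^{1+\kappa}\le C(D+\delta^2)$, and the term $\delta^2$ can be absorbed on the left. $\square$

## 4. Statistics

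In this section $E_{\mathbf x}$ denotes expectation when the parameters are $\mathbf x$ and $\bar u$. The empty set has diameter zero.

**THEOREM 4.1.** *Under Assumption 1.1(a), the set $\mathcal C_N$ contains the true shared parameter with probability at least $0.9$, for every $N$, every value of that parameter, and every $\mathbf x\in I^N$. If Assumptions 1.1 and 1.2 hold, then for every $\kappa>0$ there is a constant $C$, depending on the model, $\bar u$, $M$, and $\kappa$, such that*
$$\sup_{\mathbf x\in X_N}E_{\mathbf x}\Big[\,|\widehat u_N-\bar u|+\operatorname{diam}\mathcal C_N\Big]\le CN^{-1/2+\kappa}.$$

*Proof.* Put $Z=\sqrt N\,A_N(G_{\mathbf x},\bar u)$. The entries of $\widehat\phi$ are unbiased for those of $\phi(G_{\mathbf x},\bar u)$, so
$$E_{\mathbf x}[Z^2]\le p\sum_{k,l}4^{-k-l}\le2p.$$
Markov's inequality gives $P(Z>5\sqrt p)\le2/25$, which proves the first claim.

Rounding $G_{\mathbf x}$ and $\bar u$ to the nets changes $\phi$ by at most $CN^{-1/2}$. So the smallest value of $A_N$ found in Step 2 is at most $(Z+C)N^{-1/2}$. The entries of $\phi$ omitted from $\|\cdot\|_{(N)}$ have norm at most $CN^{-1/2}$. Consequently, for $u=\widehat u_N$ and for every $u\in\mathcal C_N$, there is a $G'$ with
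$$\|\phi(G',u)-\phi(G_{\mathbf x},\bar u)\|\le(2Z+C)N^{-1/2}.$$
For $\mathbf x\in X_N$ we also have $\tau(G_{\mathbf x})^2\le N^{-1/2}$. Theorem 3.2 gives $|u-\bar u|\le C(Z+1)N^{-1/(2+2\kappa)}$ for all these $u$. Taking expectations finishes the proof. $\square$

The remaining results concern Example 2.1 with normal errors, any fixed number $r\ge2$ of replicates, and $\bar u$ in the interior of $U$. Define
$$\ell_N=\inf_{\mathcal C}\ \sup_{\mathbf x\in X_N}E_{\mathbf x}[\operatorname{diam}\mathcal C],$$
where $\mathcal C$ ranges over the confidence sets with coverage at least $0.9$ for all $u\in U$ and $\mathbf x\in X_N$. For the functions in (2.2), define
$$\omega(\varepsilon)=\sup\Big\{\max_{s\in I}|\partial_vF_\psi(V(s,\bar u),s)|\ :\ \max_{s\in I}|F_\psi(V(s,\bar u),s)|\le\varepsilon\Big\}.$$

**LEMMA 4.2.** *There are constants $c,C>0$ such that $\ell_N\ge\delta/2$ whenever $N\ge C$ and*
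$$\delta\,\omega(C\sqrt\delta)+\delta^2\le cN^{-1/2}.$$
*In particular, $\ell_N\ge cN^{-1/2}$ for large $N$.*

*Proof.* Choose $u\in U$ with $|u-\bar u|=\delta$, and let $G_0$ be uniform on $I$. In the real space $L^2(\mathbf R^r)$, put
$$h_u(s)=\rho_{V(s,u),s}\,\rho_*^{-1/2},\qquad \xi=\int(h_u-h_{\bar u})\,dG_0 .$$
Let $\mathcal K$ be the convex, weakly compact set of vectors $\int\theta h_{\bar u}\,dG_0$, where $\theta$ is measurable and $|\theta|\le1/4$. By separation, the distance from $\xi$ to $\mathcal K$ is
$$\Delta=\sup_\psi\Big\{\langle\psi,\xi\rangle-\frac14\int|F_\psi(V(s,\bar u),s)|\,dG_0(s)\Big\}.$$

We have $|\langle\psi,\xi\rangle|\le C\delta$, so only those $\psi$ for which the integral is at most $C\delta$ matter. For these $\psi$, the uniform Lipschitz bound on $F_\psi$ gives $\max_I|F_\psi(V(s,\bar u),s)|\le C\sqrt\delta$. Taylor's formula in $v$ then gives
$$\Delta\le C\delta\,\omega(C\sqrt\delta)+C\delta^2 .$$

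Let $\theta$ attain the distance. Pairing with the unit vector $\rho_*^{1/2}$ shows that $|\int\theta\,dG_0|\le\Delta$. Put $dG_1=(1+\theta-\int\theta\,dG_0)\,dG_0$. Its density with respect to $G_0$ lies in $[1/2,3/2]$, so $G_1\in\mathcal P$.

Let $P_0$ and $P_1$ be the mixture densities of one block under $(G_0,u)$ and $(G_1,\bar u)$. Then $\int(P_0-P_1)^2/\rho_*\le4\Delta^2$. A fixed subinterval of $I$ has $V(s,\bar u)\ge\frac76v_*$, and therefore $P_1\ge c\rho_*$. So the $\chi^2$ divergence of $P_0$ from $P_1$ is at most $C\Delta^2$. If the constant in the hypothesis is small enough, the laws of $N$ blocks are within $0.1$ in total variation.

Under either prior, $\mathbf x\in X_N$ with probability $1-o(1)$. Under $(G_1,\bar u)$, the event that $\mathbf x\in X_N$ and that $\mathcal C$ contains both $\bar u$ and $u$ therefore has probability at least $0.7-o(1)$. This proves $\ell_N\ge\delta/2$. The last claim follows because $\omega$ is bounded. $\square$

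Thus $\ell_N=N^{-1/2+o(1)}$ for normal replicates under Assumptions 1.1 and 1.2. The next theorem applies to the models of Counter Example 2.4 and shows that the $o(1)$ is needed.

**THEOREM 4.3.** *Suppose that no nonzero holomorphic function on $\Omega\times\mathbf C$ vanishes on the curve $\{(V(s,\bar u),s):s\in I\}$. Then $\sqrt N\,\ell_N\to\infty$.*

*Proof.* We have $\omega(\varepsilon)\to0$ as $\varepsilon\to0$. Otherwise Montel's theorem would give a limit of functions $F_\psi$ that vanishes on the curve but has a nonzero derivative. Lemma 4.2 therefore applies with $\delta=tN^{-1/2}$ for every fixed $t$ and all large $N$. $\square$

Finally, we show that analyticity alone does not give the exponent $1/2$. Let $\mathcal E\subset(0,1)$ be compact. Let $\mathcal H(\mathcal E)$ be the set of functions $h$, holomorphic on $\mathbf C\setminus\mathcal E$, that are real with $h'>0$ on $[1,2]$. Each such function defines a model that satisfies Assumption 1.1:
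$$I=h([1,2]),\qquad V(s,u)=h^{-1}(s)+u,\qquad U=[-\tfrac12,\tfrac12],\qquad\bar u=0 .$$

**THEOREM 4.4.** *If $\operatorname{cap}\mathcal E=0$, then $\ell_N=N^{-1/2+o(1)}$ for every $h\in\mathcal H(\mathcal E)$. If $\operatorname{cap}\mathcal E>0$, there are an $h\in\mathcal H(\mathcal E)$ and an $\alpha>0$ such that $\ell_N\ge N^{-1/2+\alpha}$ for infinitely many $N$.*

*Proof.* Brownian motion avoids a set of capacity zero. In that case $h$ is continuable, and the claim follows from Lemma 2.2, Theorem 4.1, and Lemma 4.2.

Suppose that $e=\operatorname{cap}\mathcal E>0$. All the models have $v_*=3/2$, so the family (2.2) does not depend on $h$. We first prove the following statement.

*Claim.* There is a $\beta\in(0,1)$, depending only on $\mathcal E$, with the following property. Let $h_0$ be rational with poles in $\mathcal E\cup\{\infty\}$, and let $d>0$. Then there are a constant $C'$ and a real polynomial $P$, positive on $[1,2]$, such that $\sqrt P$ is holomorphic near $\{v:\operatorname{dist}(v,\mathcal E)\ge d\}$. Moreover, for all $\varepsilon,\eta\in(0,1]$ and all $F=F_\psi$,
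$$\max_{[1,2]}|F(v,h_0+\eta\sqrt P)|\le\varepsilon\quad\Longrightarrow\quad\max_{[1,2]}|\partial_sF(v,h_0)|\le C'\Big(\frac{\varepsilon^\beta}\eta+\eta\Big).\tag{4.1}$$

To prove the claim, let $a_1,\dots,a_n$ be Fekete points of $\mathcal E$. The point $a_i$ maximizes $\prod_{k\ne i}|v-a_k|$ on $\mathcal E$, so by [16, §5.5],
$$\prod_{k\ne i}|a_i-a_k|\ge e^{\,n-1}.\tag{4.2}$$
All the factors are at most one, so each is at least $e^n$. Put $t=e^n/10$. The discs $|v-a_i|\le4t$ are disjoint. Discard those that contain a pole of $h_0$. For large $n$ at least $n/2$ discs remain, and they lie within $d/2$ of $\mathcal E$ and miss $[1,2]$. Together with $[1,2]$, they lie in a closed disc $\Lambda\subset\Omega$ that depends only on $\mathcal E$. Taking the product over the remaining indices, put
$$P(v)=\prod_i\big((v-a_i)^2-t^2\big),\qquad f_\pm(v)=F\big(v,h_0(v)\pm\eta\sqrt{P(v)}\big).$$
The root is single valued off the segments $[a_i-t,a_i+t]$. The functions $f_+f_-$ and $(f_+-f_-)^2$ are single valued and holomorphic on $\Omega$, except at the poles of $h_0$. They are locally bounded there, uniformly in $\psi$ and $\eta$.

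We may apply (TC) to these two functions with an exponent that does not depend on $h_0$. Indeed, remove small discs about the poles from a fixed disc slightly larger than $\Lambda$. On any compact set that avoids the poles, the harmonic measure of the small discs tends to zero with their radius. So the removal changes the multiplicative constant and at most halves the exponent. Below, $\beta_1,\beta_2,\beta$ depend only on $\mathcal E$.

The hypothesis of (4.1) gives $|f_+f_-|\le C'\varepsilon$ on $[1,2]$. Hence $|f_+f_-|\le C'\varepsilon^{2\beta_1}$ on the remaining discs. On each circle $|v-a_i|=2t$, one of $|f_+|,|f_-|$ is then at most $C'\varepsilon^{\beta_1}$ on at least half of the circle.

Both $f_+$ and $f_-$ are branches of one bounded holomorphic function on the surface of $\sqrt P$ over $|v-a_i|<4t$. The substitution $v=a_i+t(\zeta+1/\zeta)/2$ identifies this surface with a fixed bounded plane domain. By (TC) on that domain, both branches are at most $C'\varepsilon^{\beta_2}$ on the whole circle.

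The union of the circles has capacity bounded below in terms of $e$. In fact, by (4.2), the average of their uniform laws has logarithmic energy at most
$$\frac2n\Big(n\log\frac1e+\log\frac1{2t}\Big)\le4\log\frac1e+2\log5 .$$
Applying (TC) to $(f_+-f_-)^2$ now gives $|f_+-f_-|\le C'\varepsilon^\beta$ on $[1,2]$. On that interval,
$$f_+-f_-=2\eta\sqrt P\,\partial_sF(v,h_0)+O(\eta^2).$$
This proves the claim.

We now construct $h$. Choose $d_j\downarrow0$ with $d_0<\operatorname{dist}(\mathcal E,[1,2])$, and put
$$\Lambda_j=\{v:|v|\le j+3,\ \operatorname{dist}(v,\mathcal E)\ge d_j\}.$$
Start with $h_0(v)=v$ and $\varepsilon_{-1}=1$. Given $h_j$, let $P_j$ be supplied by the claim for $h_j$ and $d_j$. Choose $\varepsilon_j\le\varepsilon_{j-1}/2$ so small that $\eta_j=\varepsilon_j^{\beta/2}$ satisfies
$$\eta_j\Big(1+\max_{\Lambda_j}|\sqrt{P_j}|\Big)\le c_*2^{-j-1}\varepsilon_{j-1}.$$
Here $c_*\le1$ is a small fixed constant. One further smallness condition on $\varepsilon_j$ appears below.

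By Runge's theorem and symmetrization, there is a real rational function $r_j$, with poles in $\mathcal E\cup\{\infty\}$, such that $|r_j-\sqrt{P_j}|\le\varepsilon_j$ on $\Lambda_j$. Put $h_{j+1}=h_j+\eta_jr_j$. The sequence converges locally uniformly on $\mathbf C\setminus\mathcal E$ to a function $h$ with $|h-v|\le c_*$ on $\Lambda_0$. For small $c_*$, Cauchy's estimate gives $h\in\mathcal H(\mathcal E)$. Also,
$$|h-h_j-\eta_j\sqrt{P_j}|\le2\varepsilon_j\quad\text{on }[1,2].$$

Suppose that $|F(v,h(v))|\le\varepsilon_j$ on $[1,2]$. The last display and (4.1) give
$$|\partial_sF(v,h(v))|\le C_j'\varepsilon_j^{\beta/2}\quad\text{on }[1,2],$$
where $C_j'$ depends only on $h_j$ and $P_j$. Our further condition is that this bound be at most $\varepsilon_j^{\beta/4}$.

The second derivative of $F(v,h(v))$ is uniformly bounded on $[1,2]$, so its first derivative is at most $C\varepsilon_j^{1/2}$. The chain rule now gives $\omega(\varepsilon_j)\le C\varepsilon_j^{\beta/4}$. Apply Lemma 4.2 with $\delta_j=(\varepsilon_j/C)^2$ and $N_j=\lfloor c\,\delta_j^{-2-\beta/4}\rfloor$. For large $j$ it gives
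$$\ell_{N_j}\ge cN_j^{-1/(2+\beta/4)},$$
which proves the theorem. $\square$

## 5. Conclusion

Under Assumptions 1.1 and 1.2, giving each subject a well-spread scalar parameter leaves the exponent $1/2$ attainable for the shared mean and variance parameters. This is so even when no exact estimating equation exists, and linear least-squares calculations attain that exponent.

Our constants are not explicit, and we have not studied the practical accuracy of the estimate. Theorem 4.4 shows that the continuation condition is sharp for the classes $\mathcal H(\mathcal E)$, but not that it is necessary for each individual model. One open question is how the factor $N^{o(1)}$ depends on the convergence of the series (3.1) and on the separation of the branches. Another is whether Theorem 3.1 has an analogue in several variables. Such an analogue would be a step toward models in which each subject has several parameters.
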